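# Lower Bounds for Fast Central Cycle Heuristics

Claude

*Autonomous unpublished manuscript*

A central cycle should be short and should pass near every node. Suppose that a metric network on $n$ nodes has a subtour of length $L$ and eccentricity $r$, and that we accept length $\alpha L+O(r)$ and eccentricity $\beta r$. For $\beta>2$, the nodes selected by farthest insertion, visited in the best order, give $\alpha=1+2/(\beta-2)$. For fixed $L/r$ they are found by reading $O(n)$ distances. This paper shows that for $2<\beta<3$ this factor is exactly optimal among deterministic heuristics that read $o(n^{3/2})$ distances, however much they compute. Nearly linearly many distances suffice to improve it if $\beta>3$ or if randomisation is allowed, but never to bring it below $1+1/(\beta-2)$. For $\beta=2$ and $\alpha=2m+1$, with $m$ a positive integer, deterministic heuristics must read $\Omega(n^2)$ distances, while for randomised heuristics $n^{1+1/m}$ is necessary and sufficient up to a logarithmic factor.

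keywords: cycle centre, eccentricity, farthest insertion, query complexity, lower bound

## 1. INTRODUCTION

The route of a mobile service has to balance the distance that the service travels against the distance that its remotest customer travels. Lamb [9] proposes farthest insertion for such problems. Much of its appeal is its speed: to choose $p$ stops from $n$ nodes it reads only $p$ rows of the distance matrix. We ask whether another heuristic of comparable speed can guarantee a better balance.

We compare a solution with a single subtour on both criteria at once, allowing a factor $\alpha$ on length and a factor $\beta$ on eccentricity. We count the distances read as $n$ grows, with the ratio of the length bound to the eccentricity bound held fixed. The lower bounds therefore need no complexity assumption, and they apply to heuristics of any design.

For $\beta>2$, farthest selection with optimal routing reads $O(n)$ distances and achieves $\alpha=1+2/(\beta-2)$. Our main result, Theorem 2, is that for $2<\beta<3$ a deterministic heuristic with any smaller $\alpha$ must read $\Omega(n^{3/2})$ distances. The other results show what happens outside these conditions.

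- For $\beta>3$, a deterministic heuristic reading $O(n)$ distances achieves the smaller factor $1+2/(2\beta-5)$ (Theorem 3).
- For every $\beta>2$, a randomised heuristic reading $O(n\log^2n)$ distances achieves $1+1.95/(\beta-2)$ (Theorem 5).
- For every $\beta>2$, a factor below $1+1/(\beta-2)$ requires $\Omega(n^2)$ distances deterministically and $n^{1+\Omega(1)}$ with randomisation (Theorems 4 and 6).
- For $\beta=2$, every constant factor requires $\Omega(n^2)$ distances deterministically. With randomisation the exact exponent for $\alpha=2m+1$ is $1+1/m$ (Theorems 4 and 7).

Section 2 sets out the model and Section 3 describes earlier work. Sections 4 and 5 treat deterministic and randomised heuristics, and Section 6 lists the remaining gaps.

## 2. DEFINITIONS

A *network* is a complete graph on $n$ nodes whose edge lengths $d(u,v)$ form a metric. A *subtour* $S$ is a circuit through some of the nodes, and may have just one or two. Its length is $l(S)$ and its *eccentricity* is $e(S)=\max_v d(v,S)$. Skipping nodes never increases length, so closed walks offer no advantage.

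An instance consists of a network and numbers $L$ and $r>0$. It is *feasible* if some subtour $C$ has $l(C)\le L$ and $e(C)\le r$. A heuristic is told $n$, $L$ and $r$, and learns about the network through *queries*, each of which returns one distance. Querying the *row* of $v$ means asking for all distances from $v$. Other computation is unrestricted.

An *$(\alpha,\beta)$-heuristic* returns, on every feasible instance, a subtour $S$ with
$$l(S)\le\alpha L+ar,\qquad e(S)\le\beta r, \tag{1}$$
where $\alpha,\beta\ge1$ and $a\ge0$ is a constant of the heuristic. A randomised heuristic must do so with probability at least $2/3$. We count queries in the worst case over feasible instances. A heuristic may ignore $r$ or $L$. So our lower bounds also hold for the subtour centre problem, in which only $L$ is given, and for minimising length when only $r$ is given.

We scale so that $r=1$. Upper bounds hold for every fixed $L$. Lower bounds hold for some fixed $L$, depending on $\alpha$, $\beta$ and $a$, and all large $n$. Implied constants may depend on every parameter except $n$, and *bounded* means bounded independently of $n$.

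In a feasible instance, fix $C$ and a starting node on it. For each node $v$ choose a nearest node $c(v)$ of $C$. The *position* $t(v)\in[0,L]$ is the distance along $C$ from the start to $c(v)$. Then
$$d(v,c(w))\le1+|t(v)-t(w)|,\qquad d(v,w)\le2+|t(v)-t(w)|. \tag{2}$$
Positions are used only in the analysis. To *cut at length* $\lambda$ is to cover $[0,L]$ by $\lfloor L/\lambda\rfloor+1$ consecutive half-open intervals of length $\lambda$.

## 3. BACKGROUND

Dyer and Frieze [5] and Gonzalez [6] show that repeatedly selecting a farthest node approximates the $p$-centre within a factor of two. Hsu and Nemhauser [7] show that a better factor is NP-hard to achieve. Lamb [9] combines this selection rule with the tour constructions of Rosenkrantz *et al.* [12]. His bounds compare eccentricity with the best subtour on equally many nodes, and length with the best subtour on the selected nodes. These two subtours may differ, and we do not use those bounds.

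The closest work on guarantees like (1) is by Marathe *et al.* [10], who seek a cheap tree within a service distance of every node. When one metric measures both criteria, they obtain constant factors by relaxing the service distance by more than two. Theorem 1 is the circuit version of their packing argument, and we claim no novelty for it. Their hardness results are conditional and concern polynomial time rather than queries.

Query bounds are known for related problems. Mettu and Plaxton [11] prove an $\Omega(np)$ bound for $p$-medians. Chang [2] shows that a deterministic algorithm with $o(n^2)$ queries cannot approximate the 1-median within a constant below four. We borrow from this line of work the idea of an adversary that answers according to how often a node has been queried.

For set cover, under a different access model, Indyk *et al.* [8] give query bounds in which the number of elements has exponent $1/(\alpha-1)$ above and $1/(2\alpha)$ below. The upper bound in Theorem 7 uses the element sampling found there and in [4]. Theorem 5 uses the reweighting method of Clarkson [3] and Brönnimann and Goodrich [1]. I know of no earlier query bound for the trade-off between length and eccentricity.

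## 4. BOUNDS ON DETERMINISTIC HEURISTICS

We begin with the guarantee that is to be proved optimal.

**Lemma 1** *In a feasible instance, any $p$ nodes form a subtour of length at most $L+2p$.*

Proof. Visit the nodes in order of position. The step from $v$ to $w$ costs at most two more than the arc of $C$ from $c(v)$ to $c(w)$, and these arcs total at most $L$. ∎

*Farthest selection* starts from any node and adds a farthest node until the eccentricity is at most $\beta$. It returns a shortest subtour on the selected nodes.

**Theorem 1** *For $\beta>2$, farthest selection is a $(1+2/(\beta-2),\beta)$-heuristic with $a=0$. It makes at most $n\max\{1,L/(\beta-2)\}$ queries.*

Proof. It queries one row for each selected node, and a single node has length zero. If it selects $p\ge2$ nodes, they are pairwise more than $\beta$ apart. Lemma 1 gives $\beta p<L+2p$. So $p<L/(\beta-2)$, and Lemma 1 now gives the length bound. ∎

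For the lower bound we hide a short subtour among many nodes that might have been on it. These decoys must themselves be near the subtour, so it also contains a hub adjacent to all of them. The difficulty is that this hub alone has eccentricity two. We must therefore hide the hub as well, and prevent the heuristic from finding a substitute.

Let $0<s<1$ and $q\ge2$. Divide the nodes into sets of *clients* $Z_1,\dots,Z_q$, sets of *sites* $D_1,\dots,D_q$ and a set $H$ of *hubs*, each of size at least $M=\lfloor n/(2q+1)\rfloor$. Choose sites $c_i\in D_i$ and a hub $h^*$. Label each pair of nodes of different kinds *near* or *far*, and define distances by Table 1.

TABLE 1. Distances between distinct nodes for Theorem 2.

| Pair | Distance |
|---|---|
| $Z_i$, $Z_j$ | $2$ if $i=j$, otherwise $2+s$ |
| two sites | $s$ if both are chosen, otherwise $2$ |
| two hubs | $1$ |
| $Z_i$, $D_j$, near | $1$ if $i=j$, otherwise $1+s$ |
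| $Z_i$, $D_j$, far | $2+s$ |
| site, hub | $1$ if near, $1+s$ if far |
| client, hub | $2$ if near, $2+s$ if far |

Call the labelling *admissible* if

(A) every $c_i$ is near every client and $h^*$ is near every site, and

(B) a client and a hub that are near a common site are near each other.

**Lemma 2** *An admissible labelling defines a network that is feasible for $L=qs+2$. Every subtour $S$ in it has at most $l(S)+q$ nodes.*

Proof. Consider a triangle with at most one chosen site. Its sides lie in $\{1,1+s,2,2+s\}$, so it violates the triangle inequality only if they are $1,1,2+s$. One end of the long side is then a client, say in $Z_i$. The middle node lies in $D_i$, so the other end lies in $Z_i$ or $H$. In both cases the long side is really $2$, by Table 1 or by (B).

If $x$ is not a chosen site, then $d(c_i,x)$ and $d(c_j,x)$ both lie in $\{1,1+s\}$ or both equal $2$. This deals with triangles containing two chosen sites. Those containing three are equilateral.

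The subtour $c_1,\dots,c_q,h^*$ has length at most $L$. Each client in $Z_i$ is at distance $1$ from $c_i$, and all sites and hubs are within $1$ of $h^*$. Finally, every edge entering a node other than $c_1,\dots,c_q$ has length at least $1$. ∎

We now describe an adversary with a positive integer parameter $b$. Repeated queries receive their earlier answers and are not counted. The *degree* of a node is the number of pairs containing it that have already been answered. A site is *dead* if it has degree at least $b$, or if it has been declared near a hub whose degree is now at least $b^2$. A dead site stays dead. The rules are in Fig. 1.

> Site and hub $h$: answer near if and only if $h$ has degree less than $b$.
>
> Client and site $u$: answer near if and only if $u$ is not dead.
>
> Client and hub $h$: answer near if and only if $h$ has degree less than $b^2$ or some site has already been declared near both.
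>
> Two sites: answer $2$.
>
> Two clients or two hubs: answer as in Table 1.

FIG. 1. The adversary.

**Lemma 3** *The adversary declares each site near at most $b$ clients and each hub near at most $2b^2$ clients. If $qb<M/2$ and at most $Mb/8$ queries are made, its answers agree with the network of some admissible labelling.*

Proof. A site is declared near a client only within its first $b$ queries. A hub is declared near a site only within its first $b$ queries. So a hub is declared near at most $b^2$ clients because of its degree, and at most $b^2$ more because of a common site.

Next we show that the answered pairs do not violate (B). Suppose client $z$ is declared far from hub $h$. At that moment $h$ has degree at least $b^2$, so no further site will be declared near it. The sites already declared near $h$ have not been declared near $z$. They are all dead, so they never will be.

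Let $T\le Mb/8$ be the number of queries. At most $2T/b$ nodes have degree at least $b$, so we can choose a hub $h^*$ of degree less than $b$. At most $2T/b^2$ hubs have degree at least $b^2$, and each has been declared near at most $b$ sites. Hence at most $4T/b\le M/2$ sites are dead. Choose in turn sites $c_i\in D_i$ that are not dead and have not been queried against an earlier choice. This is possible because the earlier choices exclude fewer than $qb<M/2$ sites.

Label the unanswered pairs as follows. A client and a hub are near. A client and a site are near just when the site is chosen. A site and a hub are near just when the hub is $h^*$. The resulting distances agree with all answers. Condition (A) holds because no $c_i$ has been declared far from a client and $h^*$ has not been declared far from anything.

For (B), suppose $z$ and $h$ are far and site $u$ is near both. The pair $z,h$ was answered, so $h$ has degree at least $b^2$ and $h\ne h^*$. Therefore the pair $u,h$ was answered, and $u$ is dead. So $u$ is not chosen, and the pair $z,u$ was answered too. We have shown that this is impossible. ∎

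**Theorem 2** *Let $2<\beta<3$ and $\alpha<1+2/(\beta-2)$. Every deterministic $(\alpha,\beta)$-heuristic makes $\Omega(n^{3/2})$ queries.*

Proof. Choose $s$ with $\beta-2<s<1$ and $\alpha s<2+s$. Then choose $q\ge2$ so large that $L=qs+2$ satisfies
$$\alpha L+a<q(2+s). \tag{3}$$
Put $\sigma=\lceil\alpha L+a\rceil+q$ and $b=\lfloor\sqrt{M/(3\sigma)}\rfloor$. For large $n$ we have $b\ge1$, $qb<M/2$ and $2\sigma b^2<M$.

Suppose the heuristic makes at most $T$ queries, where $T+\sigma n\le Mb/8$, and run it against the adversary. By Lemmas 2 and 3 the first $T$ answers come from a feasible instance. So the heuristic stops and returns a subtour $S$ with at most $\sigma$ nodes.

Now ask the adversary for the rows of all nodes of $S$, and apply Lemma 3 again. We obtain a feasible instance on which the heuristic still returns $S$. So $S$ satisfies (1) in this instance.

Suppose $S$ misses some $Z_i$. At most $2\sigma b^2<M$ clients are near a site or hub of $S$. So some client of $Z_i$ is at distance $2+s>\beta$ from every node of $S$, which contradicts (1). Hence $S$ meets every $Z_i$. Keeping one client from each shows that $l(S)\ge q(2+s)$, which contradicts (1) and (3).

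It follows that $T>Mb/8-\sigma n=\Omega(n^{3/2})$. ∎

Theorem 2 cannot be extended to any $\beta>3$. In that range a stop may be moved a unit distance and still do useful work, and we can move alternate stops so that they add nothing to the bound of Lemma 1.

**Theorem 3** *For $\beta>3$ there is a deterministic $(1+2/(2\beta-5),\beta)$-heuristic that makes $O(n)$ queries.*

Proof. Cut at length $2\beta-5$ to get $k$ intervals. Split the $j$th into $I_j$, of length $\beta-2$, followed by $J_j$, of length $\beta-3$. A nonempty node set $X$ *occupies* an interval if the interval contains the position of a node of $X$. Form $X^+$ by adding to $X$, for each $(x,y,z)\in X^3$, a node $u$ that minimises $d(x,u)+d(u,y)$ subject to $d(u,z)\le1$.

We claim that $X^+$ contains a subtour of length at most $L+2k$ that is within $\beta$ of every node whose position lies in an occupied interval. Whenever $I_j$ or $J_j$ is occupied, choose $x_j\in X$ with position in $I_j$ if possible and in $J_j$ otherwise. Visit these nodes in cyclic order. If both $I_j$ and $J_j$ are occupied, choose $z_j\in X$ with position in $J_j$. Between $x_j$ and its successor $y$, insert the node $u_j$ belonging to $(x_j,y,z_j)$.

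The node $c(z_j)$ was a candidate for $u_j$, and it lies on the arc of $C$ from $c(x_j)$ to $c(y)$. (This arc is all of $C$ if $y=x_j$.) So, with or without an insertion, going from $x_j$ to $y$ costs at most two more than this arc. This gives the length bound. By (2), $x_j$ is within $\beta$ of all nodes with positions in its own interval. Likewise $u_j$ is within $1+2+(\beta-3)=\beta$ of all nodes with positions in $J_j$. The claim follows.

The heuristic starts with one node in $X$. In each round it queries the rows of $X$ and then of $X^+$, and examines every subtour in $X^+$ of length at most $L+2k$. If one has eccentricity at most $\beta$, it returns it. Otherwise, for each of them, it adds to $X$ a node at distance more than $\beta$ from it.

By the claim, every unsuccessful round occupies a new interval. So there are at most $2k$ rounds and $|X^+|$ stays bounded. Finally, $L+2k\le L+2L/(2\beta-5)+2$. ∎

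A simpler construction limits the possible improvement for every $\beta$. Put $\alpha_0(\beta)=1+1/(\beta-2)$ for $\beta>2$, and $\alpha_0(\beta)=\infty$ for $\beta\le2$.

**Theorem 4** *If $\alpha<\alpha_0(\beta)$, every deterministic $(\alpha,\beta)$-heuristic makes $\Omega(n^2)$ queries.*

Proof. Choose $s>\max\{0,\beta-2\}$ with $\alpha s<1+s$. Choose $q\ge2$ so that $L=qs$ satisfies $\alpha L+a<q(1+s)$, and put $\sigma=\lceil\alpha L+a\rceil+q$.

Divide the nodes into clients $Z_1,\dots,Z_q$ and sites $D_1,\dots,D_q$, each set of size at least $M=\lfloor n/(2q)\rfloor$. Call $Z_i\cup D_i$ a *class*. Let $w$ be $2$ between clients, $1$ between sites, and either $1$ or $2$ between a client and a site. Chosen sites $c_i\in D_i$ are an exception: they have $w=0$ to each other and $w=1$ to all other nodes. Put $d=w$ within a class and $d=w+s$ between classes.

Since $w$ obeys the triangle inequality, $d$ is a metric. The chosen sites form a subtour of length $L$ and eccentricity $1$. As in Lemma 2, a subtour satisfying (1) has at most $\sigma$ nodes.

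Put $b=\lfloor M/(3\sigma)\rfloor$. The adversary answers as if no site were chosen, taking $w=1$ for a client and a site just when the site has degree less than $b$. After at most $Mb/4$ queries, at most $M/2$ sites have degree at least $b$. Since $qb\le M/3$, we can choose sites $c_i\in D_i$ of degree less than $b$ with no query between them. So the answers extend to a feasible instance.

Suppose the heuristic makes at most $Mb/4-\sigma n$ queries. As in Theorem 2, it returns a subtour $S$ on at most $\sigma$ nodes. Query their rows and then extend the answers. No node of $S$ is chosen, because each has degree $n-1$.

If $S$ misses class $i$, then at most $\sigma b<M$ clients of $Z_i$ have $w=1$ to a node of $S$, and so $e(S)=2+s>\beta$. If $S$ meets every class, then $l(S)\ge q(1+s)$. Both cases contradict (1). ∎

## 5. BOUNDS ON RANDOMISED HEURISTICS

We show first that Theorem 2 fails for randomised heuristics. The idea is to sample nodes that might lie on $C$. If their positions are varied, they can replace existing stops at almost no cost. If their positions are concentrated, we can find substitutes for the hubs. We make no attempt to optimise the constant.

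**Theorem 5** *For $\beta>2$ there is a randomised $(1+1.95/(\beta-2),\beta)$-heuristic that makes $O(n\log^2n)$ queries.*

Proof. Cut at a small length $\gamma>0$ and keep one node of $C$ from each interval that has one. The resulting subtour has eccentricity at most $1+\gamma$. After rescaling and replacing $\beta$ by $\beta/(1+\gamma)$, we may therefore assume that $C$ has at most $k$ nodes, for a known constant $k$. As $40/21<1.95$ and $\gamma$ is arbitrary, it suffices to achieve length $L+\frac{40}{21}L/(\beta-2)+5$.

Cut at length $\beta-2$ to get intervals $1,\dots,q$. Let $V_y$ be the set of nodes with positions in interval $y$, and put $g=(q-4)/21$. Call a node set *good* if it forms a subtour of eccentricity at most $\beta$ and length at most $L+2(q-g)+2$. A good set meets our target.

To *complete* a set $S$, keep adding a node at distance more than $\beta$ from the current set until none remains. By (2), the added nodes lie in distinct sets $V_y$, none of which meets $S$. Let $X$ be a completion of the empty set. If $|X|\le q-g$, then $X$ is good by Lemma 1. So assume that fewer than $g$ of the $V_y$ miss $X$.

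A *region* is a nonempty set of the form
$$R=\{u:d(u,x)\le\theta_x\text{ for all }x\in X\},$$
where each $\theta_x$ is a multiple of $1/q$ in $[0,L+2]$. The number $K$ of regions is bounded, and the rows of $X$ determine them. For a node $c$ of $C$, rounding up the distances $d(c,x)$ gives a region $R(c)$ containing $c$.

Each region $R$ keeps its own weights on its nodes, initially $1$. Let $\mu_R$ be the corresponding probability distribution, and put
$$f_R(Y)=\mu_R\{u:d(u,Y)>\beta-1\},\qquad N(z)=\{u:d(u,z)\le1\}.$$
Choose a constant $\eta>0$ with $1+2^Kq(q+2)\eta\le2^{1/(2k)}$. The heuristic performs $\tau=\lceil4k\log_2n\rceil$ rounds of the following steps, stopping if a completed set is good.

1. Sample $O(\log n)$ nodes from each $\mu_R$, query their rows, and estimate $f_R(Y)$ for all sets $Y$ of at most $q$ nodes. For each family $\mathcal F$ of regions, choose a smallest $Y$ whose estimates are at most $(q+1)\eta$ for all $R\in\mathcal F$, and complete it.
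2. Sample $\lceil\eta^{-1}\ln(2Kq)\rceil$ nodes from each $\mu_R$. Complete every subset of the union of $X$ and these samples.
3. For each node $z$ added by a completion in step 1, and each $R$ with $\mu_R(N(z))\le(q+2)\eta$, mark the nodes of $N(z)$ in $R$. Then double each marked weight once.

The set $Y$ in step 1 exists, because one node of $C$ from each interval that has one gives $f_R=0$. A round makes $O(n\log n)$ queries. By Hoeffding's inequality and a union bound, we can make all its estimates accurate to within $\eta$ with probability at least $1-1/n$. The total weight of a region grows by a factor of at most $2^{1/(2k)}$ in a round.

At the start of a round, define a bipartite graph on two copies of $\{1,\dots,q\}$. Join $j$ to $y$ if some node $c$ of $C$ in interval $j$ has $\mu_{R(c)}(V_y)\ge\eta$. Call such a $c$ a *witness* for the edge. Let $\nu$ be the size of a maximum matching. There are two cases.

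First, suppose $\nu\le q-g$ and the estimates are accurate. By König's theorem there is a vertex cover with parts $A$ and $A'$ in the first and second copies, where $|A|+|A'|=\nu$. Let $\mathcal F$ consist of the $R(c)$ with $c$ in an interval outside $A$. One node of $C$ from each interval in $A'$ gives $f_R\le q\eta$ for all $R\in\mathcal F$, by (2). So the set $Y$ chosen for $\mathcal F$ has $|Y|\le|A'|$ and $f_R(Y)\le(q+2)\eta$ on $\mathcal F$.

If completing $Y$ adds only nodes from intervals in $A$, the result has at most $\nu$ nodes and is good. Otherwise it adds a node $z$ for which $c=c(z)$ has $R(c)\in\mathcal F$. Since $d(z,Y)>\beta$, all of $N(z)$ is more than $\beta-1$ from $Y$. Thus $\mu_{R(c)}(N(z))\le(q+2)\eta$, and the weight of $c$ in $R(c)$ doubles.

Second, suppose $\nu>q-g$. Call $\{j-2,\dots,j+2\}$ the *window* of a matching edge $(j,y)$. Discard an edge if its window leaves $\{1,\dots,q\}$ or contains an index $i$ for which $V_i$ misses $X$. More than $q-g-4-5g=15g$ edges remain. Say that two of them *conflict* if an end of one lies in the window of the other. An edge conflicts with at most $4+5+5=14$ others, so we can select more than $g$ edges with no conflicts.

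With probability at least $1/2$, step 2 samples a node $u\in R(c)\cap V_y$ for every selected edge $(j,y)$, where $c$ is a fixed witness for that edge. Remove from $X$ its nodes in these $V_y$, add the nodes $u$, and complete the set. The nodes other than the $u$ lie in distinct sets $V_i$, none of them a selected $V_y$. So there are at most $q-g$ of them.

Visit these nodes in order of position, and visit each $u$ at the position of its witness. The window of $u$ contains no other selected witness and no node added by the completion, and it has lost at most one node of $X$. So both neighbours of $u$ belong to $X$. The edge from such a neighbour $x$ has length at most $d(x,c)+1/q$. Summing as in Lemma 1 gives length at most $L+2(q-g)+2$, so the set is good.

Finally, no weight ever exceeds $n2^{\tau/(2k)}$. So the weight of each $c$ in $R(c)$ doubles at most $\log_2n+\tau/(2k)$ times. If all estimates are accurate, at most $k\log_2n+\tau/2\le3\tau/4$ unsuccessful rounds belong to the first case. A round of the second case succeeds with probability at least $1/2$, whatever happened earlier. Hence the heuristic fails with probability at most $\tau/n+2^{-\tau/4}$. This is below $1/3$ for large $n$, and for smaller $n$ we query every distance. ∎

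The two remaining lower bounds share a method of hiding nodes. Suppose the nodes are divided into clients and several *pools*, each pool of size at least $M$. Each client has a fixed list of at most $m$ colours from $\{1,\dots,B\}$, where $B\le M$. Give each pool node a colour. A client and a pool node are *blocked* if the colour of the pool node is on the client's list.

Suppose each colouring determines a *plain* network, in which the distance between two nodes depends on the colouring only through whether that pair is blocked. Suppose also that choosing one node from each pool gives a *planted* network. It may differ from the plain one only on pairs of chosen nodes and on blocked pairs containing a chosen node.

**Lemma 4** *Suppose every planted network is feasible and its subtours satisfying (1) have at most $\sigma$ nodes. Suppose no plain network has a subtour satisfying (1). Then every randomised heuristic with guarantee (1) makes at least $BM/(5m)-\sigma n$ queries.*

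Proof. Turn a heuristic with $T$ queries into a test with $T'=T+\sigma n$ queries. Allow the heuristic $T$ queries. If it returns a subtour on at most $\sigma$ nodes, query their rows and accept if (1) holds. Reject in all other cases. The test accepts a planted network with probability at least $2/3$ and never accepts a plain one.

Fix the test's random choices. Pick the colours and chosen nodes uniformly and independently, and run the test on the plain network. Call a pool node *exposed* if a blocked pair containing it is queried.

Fix a pool node $u$ and the colours of all the others. Consider the run, cut off at $T'$ queries, in which every pair containing $u$ is answered as unblocked. Suppose the lists queried against $u$ in this run contain $\kappa$ distinct colours. The real run agrees with it until $u$ is exposed, so $u$ is exposed with probability $\kappa/B$.

If $u$ has the $j$th colour to appear, the real run makes at least $j/m$ queries between $u$ and clients. If it has none of these colours, the run makes at least $\kappa/m$. The expected number of such queries is therefore at least
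$$\frac1{Bm}\left(\frac{\kappa^2}2+(B-\kappa)\kappa\right)\ge\frac\kappa{2m}.$$
Averaging over the other colours and summing over $u$ shows that the expected number of exposed nodes is at most $2mT'/B$.

The planted run is the same as the plain run unless the plain run exposes a chosen node or queries a pair of chosen nodes. The chosen nodes are independent of the plain run. So, averaging over the test's random choices,
$$\frac23\le\frac{2mT'}{BM}+\frac{T'}{M^2}\le\frac{3mT'}{BM},$$
and $T'\ge BM/(5m)$. ∎

In both applications we put $B=\lfloor M^{1/m}\rfloor$ and let every $m$-tuple of colours be the list of some client in each set $Z_i$. Then for any $m$ pool nodes, each $Z_i$ has a client blocked with all of them.

**Theorem 6** *If $\alpha<\alpha_0(\beta)$, every randomised $(\alpha,\beta)$-heuristic makes $\Omega(n^{1+\delta})$ queries, for some $\delta>0$ depending on $\alpha$, $\beta$ and $a$.*

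Proof. Use the parameters and networks of Theorem 4, with pools $D_i$ and $m=\lceil\alpha L+a\rceil$. In the plain network no site is chosen, and a client and a site have $w=2$ just when they are blocked. In the planted network the chosen sites are as in Theorem 4, so it is feasible.

Plain distances are at least $1$, so a plain subtour satisfying (1) has at most $m$ nodes. If it misses class $i$, some client of $Z_i$ is blocked with all its sites and lies at distance $2+s>\beta$ from it. If it meets every class, its length is at least $q(1+s)>\alpha L+a$. So no such subtour exists, and Lemma 4 gives the result with $\delta=1/m$. ∎

For $\beta\le2$ we can identify the exponent.

**Theorem 7** *Let $1<\beta\le2$ and let $m$ be a positive integer.*

(i) *There is a randomised $(1+2m/(\beta-1),\beta)$-heuristic that makes $O(n^{1+1/m}\log n)$ queries.*

(ii) *If $\alpha<2(m+1)/(\beta-1)$, every randomised $(\alpha,\beta)$-heuristic makes $\Omega(n^{1+1/m})$ queries.*

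*In particular, the exponent in (i) is optimal.*

Proof. (i) Cut at length $\beta-1$ to get $k$ intervals. By (2), some set of at most $k$ nodes has eccentricity at most $\beta$.

Perform $m$ rounds. In each, let $U$ be the set of nodes more than $\beta$ from all nodes selected so far, and stop if $U$ is empty. Sample $\lceil(k+1)n^{1/m}\ln n\rceil$ nodes independently and uniformly from $U$, and query their rows. Select at most $k$ nodes such that every sampled node is within $\beta$ of one of them. Query their rows to update $U$.

A fixed set that leaves at least a fraction $n^{-1/m}$ of $U$ uncovered covers the sample with probability at most $n^{-k-1}$. There are at most $n^k$ candidate sets. So with probability at least $1-m/n$, every round leaves less than this fraction, and $U$ ends empty. By Lemma 1 the selected nodes form a subtour of length at most
$$L+2mk\le\left(1+\frac{2m}{\beta-1}\right)L+2m.$$
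For $n<3m$ we query every distance.

(ii) Choose a positive integer $P$ so large that $L=P(\beta-1)+5$ and $q=2(m+1)P$ satisfy $\alpha L+a<q$. Put $s=1/(P(2q+1))$. Take $Pq$ indices, divided into $P$ *groups* of $q$. For each index $i$ take clients $Z_i$, sites $D_i$ and hubs $H_i$, each set of size at least $M=\lfloor n/(3Pq)\rfloor$. The pools are the $D_i$ and $H_i$. Table 2 gives the plain distances, on which the colours of hubs have no effect.

TABLE 2. Plain distances between distinct nodes for Theorem 7.

| Pair | Same index | Other index, same group | Other group |
|---|---|---|---|
| client, client or hub | $2$ | $2+s$ | $2+s$ |
| client, site, unblocked | $1$ | $1+s$ | $\beta+s$ |
| client, site, blocked | $\beta+s$ | $\beta+s$ | $\beta+s$ |
| site, hub | $1$ | $1+s$ | $1+s$ |
| two sites | $2$ | $2$ | $2$ |
| two hubs | $1$ | $1$ | $1$ |

In the planted network, pairs containing a chosen site are treated as unblocked. Two chosen sites are at distance $s$ within a group and $\beta-1+s$ between groups. Two chosen hubs are at distance $s$.

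We check the triangle inequality. Entries of Table 2 lie in $\{1\}\cup[1+s,2+s]$. So a violation among them needs two sides of length $1$ and a third longer than $2$. The long side has a client at one end, say in $Z_i$. Two unit steps from it lead through $D_i$ to $Z_i\cup H_i$, where the distance is $2$. So there is no such violation.

The remaining triangles contain two chosen sites or two chosen hubs. Three chosen nodes of one kind clearly satisfy the inequality. Any other third node has distances to the pair that are at least $1$. These distances differ by at most $s$ for two chosen hubs or two chosen sites in one group, and by at most $\beta-1+s$ for any two chosen sites. So both networks are metric.

In the planted network, visit the chosen sites group by group and then the chosen hubs. This subtour has eccentricity $1$ and length at most
$$P(\beta-1+s)+2Pqs+4=L.$$
Edges at unchosen nodes have length at least $1$, so we may take $\sigma=q+2Pq$.

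Now let $S$ be a plain subtour with $e(S)\le\beta$. If it has at least $m+1$ sites in every group, these are pairwise at distance $2$, so $l(S)\ge2(m+1)P=q$.

Otherwise some group has at most $m$ sites of $S$. For each index $i$ of that group, some client of $Z_i$ is blocked with all these sites. By Table 2, a node of $S$ within $\beta$ of that client must lie in $Z_i\cup H_i$. So $S$ has at least $q$ nodes, and again $l(S)\ge q$.

Thus no plain subtour satisfies (1), and Lemma 4 proves (ii). The last assertion follows because $1<2/(\beta-1)$. ∎

## 6. DISCUSSION

For $2<\beta<3$, no deterministic change to the selection rule of farthest insertion improves the guarantee of Theorem 1 until it reads $\Omega(n^{3/2})$ distances. This covers lookahead, exchanges of stops and restarts from $o(\sqrt n)$ nodes, provided that they stay within the query limit. Randomisation helps, but for every $\beta>2$ a heuristic with $n^{1+o(1)}$ queries can at best halve the excess $\alpha-1$. Theorems 3 and 6 together show that the best excess for such heuristics is $(1+o(1))/\beta$ as $\beta$ grows.

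The heuristics of Theorems 3, 5 and 7 serve to test the lower bounds and are not practical proposals. The first two have very large constants, and the last two search through a number of node sets that is a high power of $n$. The lower bounds concern access to a distance matrix and say nothing about networks supplied with coordinates.

Several questions remain. We have not shown that the exponent $3/2$ in Theorem 2 is best possible, or decided whether that theorem holds at $\beta=3$. For randomised heuristics with $n^{1+o(1)}$ queries and $2<\beta\le3$, we know only that the best value of $(\alpha-1)(\beta-2)$ lies between $1$ and $1.95$. At $\beta=2$, Theorem 7 determines the exponent for $\alpha<4$ and for $2m+1\le\alpha<2m+2$. For $2m\le\alpha<2m+1$ with $m\ge2$, it leaves the exponent between $1+1/m$ and $1+1/(m-1)$.
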